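\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NC}{$\mathcal{NC}$}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mP}{\bm{P}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vone}{\bm{1}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\lW}{\lambda_{\mW}}
\newcommand{\lH}{\lambda_{\mH}}
\newcommand{\lb}{\lambda_{\vb}}

\title{Which Contrastive Losses Collapse:\\ A Short Proof of Global Optimality}
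\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross entropy (CE), label smoothing (LS) and focal loss (FL) all lead to last-layer features that exhibit \emph{Neural Collapse} (\NC). Zhou et al.\ (2022) explain this by a theorem on the unconstrained feature model: for any loss with a \emph{contrastive property}, every global minimizer is an \NC\ solution. Their proof takes nine lemmas and rests on a spectral analysis of the logit matrix. We give a proof of under a page, which completes one square per sample and uses no derivatives, eigenvalues or singular values. The statement needs one correction, because a nonconvex contrastive loss can have a nonconstant optimal bias, as a two-class example shows. We prove that, for \emph{every} contrastive loss, a global minimizer has the claimed form if and only if its bias is constant. The same argument forces a constant bias under a condition on the lower bound of the loss, and we show that this condition cannot be weakened. It holds for CE and LS at every weight decay, and for FL up to a threshold that is asymptotically sharp in the number of classes.
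\end{abstract}

\section{Introduction}

A deep classifier can be trained with many losses. CE is the default, and LS \cite{szegedy} and FL \cite{lin} are two widely used modifications. One way to compare them is through the last layer that they produce. For CE, Papyan et al.\ \cite{papyan} observed that long training leads to \emph{Neural Collapse} (\NC), whose geometry has three parts:
\begin{itemize}
\item[(i)] \textbf{\emph{Variability collapse}:} samples with the same label share one feature vector.
\item[(ii)] \textbf{\emph{Simplex ETF}:} these vectors are the vertices of a centered regular simplex, also called a simplex equiangular tight frame.
\item[(iii)] \textbf{\emph{Self-duality}:} the rows of the classifier are the same vectors, up to a common scale.
\end{itemize}
Much of the theory uses the \emph{unconstrained feature model} \cite{mixon,fang}, in which the features are optimized directly. For CE, global optimality of \NC\ was proved in several versions of this model \cite{lu,fang,ji,zhu}, and Nguyen et al.\ \cite{nguyen} treat LS. These proofs use convexity to merge the samples into one average, which is then bounded by the Cauchy--Schwarz or AM--GM inequality. A second route for CE passes to a convex program in the logits \cite{hong,du}. Fang et al.\ \cite{fang} also cover certain nonconvex softmax-based losses, under norm constraints and without a bias.

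The main theorem of Zhou et al.\ \cite[Theorem 1]{zhou} concerns all losses with a \emph{contrastive property}, which does not include convexity. Its proof combines the stationarity equations, a nuclear norm bound, eigenvalue interlacing for diagonal-plus-rank-one matrices, a six-case analysis of singular values, and singular value decompositions of both factors. The theorem has since been quoted in this generality \cite{li}. We know of no other proof for this family of losses.

\paragraph{Contributions.}
We replace all of these steps by one observation:
\begin{itemize}
\item[] \emph{Sample by sample, weight decay dominates the penalty $c|t|$ that appears in the definition of the contrastive property.}
\end{itemize}
This follows by completing a square, and the case of equality is \NC. The whole proof is Appendix~\ref{app:main}, which uses no auxiliary lemma. It needs feature dimension only $d\ge K-1$ for $K$ classes, instead of $d>K$, and it gives the optimal value and scale.

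The theorem of \cite{zhou} is false as printed, because the optimal bias need not be constant (Example~\ref{ex}). We show that nothing else can go wrong:
\begin{itemize}
\item[] \emph{For every contrastive loss, every global minimizer with constant bias is an \NC\ solution.}
\end{itemize}
Constant bias is itself part of the conclusion in \cite{zhou}, so this covers every minimizer for which that conclusion is true. We also find the exact condition on the lower bound of the loss under which the full statement holds, and verify it for CE, LS and, up to a weight decay threshold, FL. The separate landscape results of \cite{zhou} are not our subject.

Several ingredients are borrowed. The contrastive property and the lower bounds for the three losses come from \cite{zhou}. Centering the classifier and applying AM--GM is familiar from the CE proofs \cite{fang,ji,zhu}, and the cancellation of the bias in a sum over classes is used in \cite{zhu}. What we add is to apply AM--GM with an absolute value and \emph{before} merging the samples, so that convexity is not needed.

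\section{The Problem Setup}

There are $K\ge2$ classes with $n$ samples each, and $N=nK$. The one-hot label of class $k$ is $\vy_k\in\R^K$. We write $\mP=\bm I_K-\frac1K\vone\vone^\top$, and call a vector \emph{constant} if it is a multiple of $\vone$.

\subsection{Three Training Losses}

For a logit vector $\vz\in\R^K$ and $\gamma\ge0$, put
\[
T_k(\vz)=\sum_{j\ne k}(z_j-z_k),\qquad
U_k(\vz)=\log\sum_{j\ne k}e^{z_j-z_k},\qquad
F_\gamma(u)=\frac{\log(1+e^u)}{(1+e^{-u})^{\gamma}}.
\]
The softmax probability of class $k$ is $1/(1+e^{U_k(\vz)})$. With smoothing parameter $\alpha\in[0,1]$ and focusing parameter $\gamma>0$, the three losses at $(\vz,\vy_k)$ are therefore
\begin{equation}\label{eq:losses}
\calL_{\rm CE}=F_0(U_k(\vz)),\qquad
\calL_{\rm LS}=F_0(U_k(\vz))-\frac{\alpha}{K}T_k(\vz),\qquad
\calL_{\rm FL}=F_\gamma(U_k(\vz)).
\end{equation}

\subsection{The Unconstrained Feature Model}

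The variables are a classifier $\mW\in\R^{K\times d}$ with rows $\vw^1,\dots,\vw^K$, a feature matrix $\mH\in\R^{d\times N}$ with columns $\vh_{k,i}$, and a bias $\vb\in\R^K$. Given $\lW,\lH>0$ and $\lb\ge0$, the objective is
\begin{equation}\label{eq:obj}
f(\mW,\mH,\vb)=\frac1N\sum_{k=1}^K\sum_{i=1}^n\calL(\mW\vh_{k,i}+\vb,\vy_k)
+\frac{\lW}{2}\|\mW\|_F^2+\frac{\lH}{2}\|\mH\|_F^2+\frac{\lb}{2}\|\vb\|^2 .
\end{equation}
We use the constants
\begin{equation}\label{eq:ac}
a=\sqrt{\frac{\lW}{n\lH}},\qquad c=\sqrt{n\lW\lH},\qquad\text{so that}\quad \lW=ca,\quad n\lH=\frac ca .
\end{equation}

\section{Understanding Global Minimizers Through the Contrastive Property}

We first state the conditions on the loss, then the theorem, and finally the examples showing that its treatment of the bias is necessary.

\subsection{Two Properties of the Loss Functions}

\begin{definition}[Contrastive property \cite{zhou}]\label{def:con}
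A loss $\calL$ is \emph{contrastive at $c$}, with lower bound $\phi:\R\to\R$, if for all $\vz$ and $k$
\begin{equation}\label{eq:con}
\calL(\vz,\vy_k)\ge\phi(T_k(\vz)),\quad\text{with equality exactly when the $z_j$, $j\ne k$, all agree,}
\end{equation}
and if $\phi(t)+c|t|$ has a unique minimizer $t^\star$, which satisfies $t^\star\le0$. We then set
\[
m=\phi(t^\star)+c|t^\star|,\qquad \rho=\frac{|t^\star|}{K-1}.
\]
\end{definition}

Zhou et al.\ require this for every $c>0$; we need it only for the value in \eqref{eq:ac}. Their definition words the equality clause in one direction, but the text after it states the converse, and their proof uses both.

The second property serves only to control the bias.

\begin{definition}[Averaging property]\label{def:avg}
The lower bound $\phi$ has the \emph{averaging property} at $c$ if
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^K\phi(t_k)+c\,\Bigl|\frac1K\sum_{k=1}^K t_k\Bigr|\ \ge\ m\qquad\text{for all }t_1,\dots,t_K\in\R .
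\end{equation}
The property is \emph{strict} if equality forces $t_1=\dots=t_K=t^\star$.
\end{definition}

By Jensen's inequality, it holds whenever $\phi$ is convex, and it is strict whenever $\phi$ is strictly convex. It also holds for some nonconvex $\phi$, as the case of FL shows.

\begin{lemma}\label{lem:losses}
CE and LS are contrastive and have the strict averaging property at every $c>0$. So does FL at every $c\in(0,\frac1{K-1}]$.
\end{lemma}

This is checked in Appendix~\ref{app:losses}. The proof of the theorem does not depend on it.

\subsection{Global Optimality for the Unconstrained Feature Model}

We call $(\mW,\mH,\vb)$ an \emph{\NC\ solution} if
\begin{equation}\label{eq:nc}
\vh_{k,i}=a\vw^k\ \text{ for all }k,i,\qquad a\mW\mW^\top=\rho\mP,\qquad \vb\text{ is constant},\qquad \lb\vb=\vzero .
\end{equation}
This contains every conclusion of \cite[Theorem 1]{zhou}. The diagonal of $\mP$ is constant, so the $\vw^k$ have a common norm $w$, and $\mW\mW^\top=w^2\frac K{K-1}\mP$ is the Gram matrix of a simplex ETF.\footnote{This $K\times K$ matrix is printed as $\mW^\top\mW$ in \cite{zhou}. As there, the scale $w$ may be zero.} Also $\mP\vone=\vzero$ gives $\sum_k\vw^k=\vzero$, hence $\sum_k\vh_{k,i}=\vzero$ for each $i$.

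\begin{theorem}[Global Optimality]\label{thm:main}
Let $d\ge K-1$, and let $\calL$ be contrastive at $c$. Then \NC\ solutions exist, $f$ equals $m$ on them, and the following hold.
\begin{itemize}
\item[(i)] The minimizers of $f$ among points with constant bias are exactly the \NC\ solutions. In particular, a global minimizer of $f$ is an \NC\ solution if and only if its bias is constant.
\item[(ii)] Suppose $\phi$ has the averaging property at $c$, strictly if $\lb=0$. Then the global minimizers of $f$ are exactly the \NC\ solutions.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It bounds $f$ below by an average of copies of $\phi(t)+c|t|$, one per sample, and reads \eqref{eq:nc} from the case of equality. Part (i) also settles the model without a bias, for all contrastive losses. Part (ii) and Lemma~\ref{lem:losses} give the following.

\begin{cor}[Global Optimality with CE, LS and FL]\label{cor}
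Let $d\ge K-1$ and $\lb\ge0$. The global minimizers of \eqref{eq:obj} are exactly the \NC\ solutions for CE and LS with any $\lW,\lH>0$, and for FL with $\sqrt{n\lW\lH}\le\frac1{K-1}$.
\end{cor}

For CE we have $\phi'(0)=1/K$, so $t^\star=0$ and $\mW=\vzero$ once $c\ge1/K$. The range for FL thus includes every weight decay at which the optimal CE classifier is nonzero.

\subsection{Necessity of the Conditions on the Bias}

The following loss meets all the hypotheses of \cite[Theorem 1]{zhou} and violates its conclusion.

\begin{example}\label{ex}
Let $K=2$, $d=3$, $\phi(t)=\min\{e^t,1\}$ and $\calL(\vz,\vy_k)=\phi(T_k(\vz))$. There is only one index $j\ne k$, so \eqref{eq:con} holds. For every $c>0$, the unique minimizer of $\phi(t)+c|t|$ is $\min\{0,\log c\}$. Take $n=1$, $\lW=\lH=\frac12$ and $\lb=\frac14$. By Theorem~\ref{thm:main}(i), every point with constant bias has $f\ge m=\frac12(1+\log2)>0.84$. However,
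\[
f\bigl(\vzero,\vzero,(1,-1)^\top\bigr)=\tfrac12(1+e^{-2})+\tfrac14<0.82 .
\]
Since $f$ is continuous and coercive, it has global minimizers, and none has constant bias.
\end{example}

The faulty step in \cite{zhou} is Lemma 7 of the arXiv version. Stationarity gives $\vb=-\lb^{-1}(\nabla g)\vone$, where $g$ is the loss term as a function of the logits. Here $\nabla g$ is a $K\times N$ matrix, but it is then treated as a scalar. The next result shows that the averaging property is exactly the missing hypothesis on $\phi$.

\begin{prop}[Necessity of Averaging]\label{prop:nec}
Let $d\ge K-1$. Suppose $\phi(t)+c|t|$ has a unique minimizer $t^\star\le0$, but \eqref{eq:avg} fails. Then there is a loss, contrastive at $c$ with lower bound $\phi$, such that for all small $\lb>0$ no point with constant bias minimizes $f$.
\end{prop}

Hence \eqref{eq:avg} holds \emph{if and only if} the \NC\ solutions are the global minimizers for every loss satisfying \eqref{eq:con} and every $\lb>0$. Smoothness and monotonicity cannot replace it. The function $\phi(t)=1/(1+e^{-t})$ is increasing, and strictly convex on $t\le0$, so it is admissible for every $c$. For $c\ge\frac14$ it has $m=\frac12$. Yet the left side of \eqref{eq:avg} at $(-r,\dots,-r,(K-1)r)$ tends to $1/K$ as $r\to\infty$, so \eqref{eq:avg} fails for $K\ge3$.

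The restriction on FL in Corollary~\ref{cor} cannot be dropped either.

\begin{prop}[Sharpness for FL]\label{prop:fl}
Fix $\gamma,\eta>0$. For every large even $K$ and every $d\ge K$, there is a nonempty open interval of values $c\in(\frac1{K-1},\frac{1+\eta}{K-1})$ at which FL is contrastive and yet, for all small $\lb>0$, no global minimizer has constant bias.
\end{prop}

Both propositions are proved in Appendix~\ref{app:sharp}.

\section{Conclusion}

Once weight decay is divided among the samples, the contrastive property yields the simplex ETF directly. The only obstruction is the bias, which a nonconvex loss can use to favor some classes at the expense of others. The averaging property rules this out.

\paragraph{Losses without the averaging property.}
A particular loss may still have a constant optimal bias when \eqref{eq:avg} fails, since it can lie well above its lower bound. Theorem~\ref{thm:main}(i) then applies, but we do not classify these cases. In particular, for FL with $c>\frac1{K-1}$ we show that collapse can fail, without determining all the parameters for which it does.

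\appendix

\paragraph{Organization of the appendices.}
Appendix~\ref{app:losses} checks the two properties for CE, LS and FL. Appendix~\ref{app:main}, which can be read independently, proves the main theorem. Appendix~\ref{app:sharp} constructs the counterexamples.

\section{Proof of Lemma~\ref{lem:losses} for CE, LS and FL}\label{app:losses}

Let $u_0=\log(K-1)$. By AM--GM, $U_k(\vz)\ge u_0+T_k(\vz)/(K-1)$, with equality exactly when the $z_j$, $j\ne k$, agree. Since $F_\gamma$ is strictly increasing, the losses \eqref{eq:losses} satisfy \eqref{eq:con} with
\[
\phi(t)=F_\gamma\Bigl(u_0+\frac t{K-1}\Bigr)-\frac\alpha Kt,
\]
where $\gamma=0$ for CE and LS, and $\alpha=0$ for CE and FL.

\paragraph{CE and LS.}
Here $\phi$ is nonnegative and strictly convex, and $\phi'(0)=(1-\alpha)/K\ge0$. So $\phi(t)+c|t|$ has a unique minimizer, which is nonpositive. Jensen's inequality gives the strict averaging property.

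\paragraph{FL.}
With $q=1/(1+e^{-u})$ and $\ell=\log(1+e^u)$, we have $F_\gamma=q^\gamma\ell$ and
\begin{equation}\label{eq:der}
F_\gamma'=q^{\gamma+1}+\gamma q^\gamma(1-q)\ell,\qquad
F_\gamma''=q^{\gamma+1}(1-q)\Bigl[2\gamma+1-\gamma\ell+\frac{\gamma^2\ell}{e^\ell-1}\Bigr].
\end{equation}
As $u$ increases, the bracket decreases strictly from $(\gamma+1)^2$ to $-\infty$. Hence $F_\gamma'$ first rises from its limit $0$ and then falls to its limit $1$. It therefore meets each level in $(0,1]$ exactly once, crossing from below.

Let $\sigma=\min\{c,\phi'(0)\}\in(0,\frac1{K-1}]$. Then $\phi(t)-\sigma t$ has a unique global minimizer $t^\star$, the point where $\phi'=\sigma$. We have $t^\star\le0$ because $\phi'(0)\ge\sigma$, and $t^\star=0$ if $\sigma<c$. Thus $c|t|\ge-\sigma t$ for all $t$, with equality at $t^\star$, and
\[
\frac1K\sum_k\phi(t_k)+c\,\Bigl|\frac1K\sum_kt_k\Bigr|\ \ge\ \frac1K\sum_k\bigl(\phi(t_k)-\sigma t_k\bigr)\ \ge\ \phi(t^\star)+c|t^\star| .
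\]
Equality forces every $t_k=t^\star$. Taking all $t_k$ equal shows that $t^\star$ is the unique minimizer of $\phi(t)+c|t|$, and the display is then the strict averaging property. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\E$ for the average over the $N$ pairs $(k,i)$. Let $\bar\vw=\frac1K\sum_k\vw^k$ and $\vv^k=\vw^k-\bar\vw$, and put
\[
s_{k,i}=T_k(\mW\vh_{k,i})=-K\langle\vv^k,\vh_{k,i}\rangle,\qquad
t_{k,i}=T_k(\mW\vh_{k,i}+\vb)=s_{k,i}+T_k(\vb).
\]

\paragraph{Lower bound.}
By \eqref{eq:ac} and the identity $a\|\vv\|^2+\frac1a\|\vh\|^2\mp2\langle\vv,\vh\rangle=\frac1a\|\vh\mp a\vv\|^2$,
\begin{equation}\label{eq:key}
\frac{\lW}2\|\mW\|_F^2+\frac{\lH}2\|\mH\|_F^2
=\frac{cK}2\,\E\Bigl[a\|\bar\vw\|^2+a\|\vv^k\|^2+\frac1a\|\vh_{k,i}\|^2\Bigr]\ \ge\ c\,\E|s_{k,i}| .
\end{equation}
When all $s_{k,i}\le0$, equality holds if and only if $\bar\vw=\vzero$ and $\vh_{k,i}=a\vw^k$ for all $k,i$. Adding \eqref{eq:con} gives the first inequality in
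\begin{equation}\label{eq:chain}
f-\frac{\lb}2\|\vb\|^2\ \ge\ \E\bigl[\phi(t_{k,i})+c|s_{k,i}|\bigr]\ \ge\ m .
\end{equation}
In case (i), the second inequality holds term by term, since a constant bias gives $t_{k,i}=s_{k,i}$. In case (ii), it follows from \eqref{eq:avg} for each $i$, since $\sum_kT_k(\vb)=0$ gives
\begin{equation}\label{eq:tri}
\sum_k|s_{k,i}|\ \ge\ \Bigl|\sum_ks_{k,i}\Bigr|=\Bigl|\sum_kt_{k,i}\Bigr| .
\end{equation}

\paragraph{The bound is attained.}
\NC\ solutions exist because $\mP$ is positive semidefinite of rank $K-1\le d$. At any of them, $\bar\vw=\vzero$ and $\mW\vh_{k,i}=\rho\mP\vy_k$, so $s_{k,i}=t_{k,i}=-(K-1)\rho=t^\star$. Both \eqref{eq:con} and \eqref{eq:key} are then equalities, and $f=m$.

\paragraph{The case of equality.}
Conversely, suppose $f=m$ in case (i) or (ii). Then $\lb\vb=\vzero$, and every inequality used in \eqref{eq:chain} is an equality. We claim that
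\[
t_{k,i}=t^\star\quad\text{and}\quad s_{k,i}\le0\qquad\text{for all }k,i.
\]
If $\vb$ is constant, which is now automatic for $\lb>0$, then $s_{k,i}=t_{k,i}$ and the claim follows from the uniqueness of $t^\star\le0$. Otherwise we are in case (ii) with $\lb=0$. Strictness gives $t_{k,i}=t^\star$, so $\sum_ks_{k,i}=Kt^\star\le0$, and equality in \eqref{eq:tri} gives $s_{k,i}\le0$.

Equality in \eqref{eq:key} now yields $\bar\vw=\vzero$ and $\vh_{k,i}=a\vw^k$. Equality in \eqref{eq:con}, with $t_{k,i}=t^\star$, says that every other logit of sample $(k,i)$ lies exactly $\rho$ below the $k$-th. That is,
\[
\mP(a\mW\vw^k+\vb)=\rho\mP\vy_k\qquad\text{for all }k.
\]
Summing over $k$ gives $\mP\vb=\vzero$, so $\vb$ is constant. Since $\bar\vw=\vzero$ means $\mP\mW=\mW$, the display becomes $a\mW\mW^\top=\rho\mP$, read column by column. This is \eqref{eq:nc}. \qed

\section{Proof of Proposition~\ref{prop:nec} and Proposition~\ref{prop:fl}}\label{app:sharp}

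By Theorem~\ref{thm:main}(i), it suffices in each case to find a point with $f<m$. Our points have $\vh_{k,i}=\pm a\vw^k$, so the penalties on $\mW$ and $\mH$ add up to $ca\|\mW\|_F^2$.

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Let $t_1,\dots,t_K$ violate \eqref{eq:avg}, and let $\bar t$ be their mean. Choose
\[
a\mW\mW^\top=\frac{|\bar t|}{K-1}\mP,\qquad
\vh_{k,i}=-\operatorname{sign}(\bar t)\,a\vw^k,\qquad b_k=\frac{\bar t-t_k}K .
\]
Then $T_k(\mW\vh_{k,i})=\bar t$, $T_k(\vb)=t_k-\bar t$, and $ca\|\mW\|_F^2=c|\bar t|$. For every $\varepsilon>0$, the loss
\[
\calL(\vz,\vy_k)=\phi(T_k(\vz))+\varepsilon\sum_{j,l\ne k}(z_j-z_l)^2
\]
satisfies \eqref{eq:con}. As $\varepsilon,\lb\to0$, the value of $f$ at the chosen point tends to the left side of \eqref{eq:avg}, which is less than $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fl}]
Write $F=F_\gamma$ and $u_0=\log(K-1)$. By the definition of $F$ and \eqref{eq:der}, both $F(u)-u$ and $F'(u)-1$ are $O(ue^{-u})$ as $u\to\infty$. By Appendix~\ref{app:losses}, $F(u)-u$ first decreases and then increases strictly to $0$. Its minimum is therefore $-\delta$ for some $\delta>0$ depending only on $\gamma$. Put $\varepsilon=\delta/(2\log K)$, and let $K\to\infty$.

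\emph{Choice of $c$.} For $u<u_0$, consider the secant slope $S(u)=\frac{F(u_0)-F(u)}{u_0-u}$. At the minimizer of $F(u)-u$ it equals $1+(\delta+o(1))/\log K$. It tends to $0$ as $u\to-\infty$, and it is $1+O(K^{-1/2}\log K)$ on $[u_0/2,u_0)$. For large $K$, it thus attains its maximum $\kappa$ at some $u_1<u_0/2$, and
\[
1+\varepsilon\le\kappa\le1+2\delta/u_0,\qquad F(u_1)+\kappa(u_0-u_1)=F(u_0).
\]
For every $c>\kappa/(K-1)$, the function $\phi(t)+c|t|$ has the unique minimizer $0$. So FL is contrastive at such $c$, with $m=F(u_0)$.

\emph{A point that favors half of the classes.} Set
\[
\beta=\varepsilon/2,\qquad D=\log(K\cosh\beta)-u_0=\varepsilon^2/8+o(\varepsilon^2),\qquad x=u_0-u_1+D-\beta .
\]
Then $x>0$, and $x=O(\log K)$ because $u_0-u_1\le F(u_0)$. For $k\le K/2$, take orthogonal vectors $\vw^k$ with $a\|\vw^k\|^2=x$, and $b_k=\beta$. For $k>K/2$, take $\vw^k=\vzero$ and $b_k=-\beta$. Let $\vh_{k,i}=a\vw^k$.

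Since $\sum_je^{b_j}=e^{u_0+D}$, the logits of class $k$ have $U_k\le u_1$ for $k\le K/2$, and $U_k\le u_0+D+\beta$ otherwise. Also $ca\|\mW\|_F^2=cKx/2$. At $c=\kappa/(K-1)$ and $\lb=0$, we obtain
\begin{align*}
2f&\le F(u_1)+F(u_0+D+\beta)+\kappa x+o(\varepsilon^2)\\
&=2F(u_0)+(\kappa+1)D-(\kappa-1)\beta+o(\varepsilon^2)\\
&\le2F(u_0)-\varepsilon^2/4+o(\varepsilon^2).
\end{align*}
Hence $f<F(u_0)$ for large $K$. With $K$, $x$ and $\beta$ fixed, the value of $f$ at this point is a continuous function of $(c,\lb)$. The inequality therefore persists for $c$ slightly above $\kappa/(K-1)$ and all small $\lb>0$. Finally, $1<\kappa<1+\eta$ for large $K$.
\end{proof}

\end{document}
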